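\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\title{Conditions under Which More Data Can Yield\\ Dominant Distributional Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One distributional forecast dominates another if its expected score is at least as good under every proper scoring rule. We ask whether a forecast estimated from a larger sample can always dominate the one estimated from a smaller sample. The data are independent draws from an unknown member of a given model. We show that the answer is positive if the density has, up to a positive factor, an unbiased estimator with an integrable envelope. For every $\varepsilon>0$, there is then a randomized method whose successive forecasts are ordered by dominance and converge at rate $n^{-1/2+\varepsilon}$ in total variation. This covers the normal, Poisson and exponential families. In other models dominance is vacuous: a forecast that dominates another throughout the model must have the same distribution. We prove this for all infinite-dimensional convex models of densities, and for the Laplace and uniform location models. In the Student $t$ location model, a consistent sequence of square integrable density forecasts can be ordered by dominance if and only if there is more than one degree of freedom.
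\end{abstract}

\section{Introduction}

Central banks, weather services and risk managers commonly publish a full predictive distribution for an outcome $Y$. One reason is that a distribution can serve many users with different objectives. Each user who acts optimally under the published distribution generates a proper scoring rule \citep{GR07}, and different rules may rank two forecasts differently. A forecast that is preferred under all of them is called dominant \citep{Ehm16}.

\citet{HE14} show that additional information yields a dominant forecast if the forecaster knows the true conditional distribution. In practice this distribution must be estimated, and \citet{Patton20} demonstrates that estimation error can make rankings depend on the score. \citet{KZ21} find that dominance among forecasts of the mean is nevertheless common. By their Theorem 5.1, it suffices that the estimation errors are symmetric and that one is stochastically smaller in absolute value. Under normality, a more precise unbiased estimator thus gives a dominant forecast. They name distributional forecasts as an open challenge. The more recent comparison of uncalibrated forecasts by \citet{FQT25} concerns binary outcomes.

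The most basic way of reducing estimation error is to collect more data. Whether this improves the expected score is a delicate question even for a single scoring rule \citep{DGL96,VML19}. \citet{Pestov22} and \citet{BDK22} construct universally consistent classifiers whose expected misclassification rate never increases with the sample size. For density forecasts, \citet{SY25} prove that the expected logarithmic score of the maximum likelihood forecast is monotone in Gaussian and gamma scale models. Each of these guarantees concerns one loss function that is fixed in advance.

The present paper asks whether more data can benefit all users of a distributional forecast at once, at every sample size and for every member of a correctly specified model. The answer depends on the model, and it has little to do with how hard the model is to estimate. For a normal distribution with unknown mean and variance, a suitably randomized method achieves this goal at almost the parametric rate. For a Laplace distribution with unknown location, no forecast dominates any other throughout the model, unless the two have the same distribution. The same is true in every infinite-dimensional convex model of densities. Among Student $t$ location models, the transition occurs at one degree of freedom.

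Section \ref{sec:char} characterizes dominance under estimation error, which gives a distributional counterpart of Theorem 5.1 of \citet{KZ21}. Section \ref{sec:pos} contains our main existence result and applies it to familiar parametric families and to linear regression. Section \ref{sec:convex} settles the question for convex models, and Section \ref{sec:loc} treats location models. Section \ref{sec:disc} discusses limitations and open problems. The proofs are collected in two appendices.

\section{A Characterization of Dominance under Estimation Error}\label{sec:char}

Let $\cY$ be a Polish space with a $\sigma$-finite measure $\lambda$, and let $\cM$ be the set of Borel probability measures on $\cY$, with the weak topology. We identify $\lambda$-densities with the measures they define. We write $\|\cdot\|_1$ for the $L^1$ or total variation norm, and $\ip{u}{x}=\int u\diff x$. A \emph{scoring rule} is a bounded measurable function $S:\cM\times\cY\to\R$. With $S(x,q)=\int S(x,y)\,q(\mathrm{d}y)$, it is \emph{proper} if $S(q,q)\le S(x,q)$ for all $x,q\in\cM$.

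A \emph{model} is a set $\cP$ of densities. The training observations $Y_1,Y_2,\dots$ and the predictand $Y$ are independent with a common density $p\in\cP$. A \emph{forecast} based on $n$ observations is an $\cM$-valued measurable function of $Y_1,\dots,Y_n$ and of an independent source of randomness. Expectations $\E_p$ are taken over all of these variables.

\begin{defn}[Forecast dominance]
Forecast $X_A$ \emph{dominates} forecast $X_B$ at $p$ if
\[
\E_p\,S(X_A,Y)\le \E_p\,S(X_B,Y)
\]
for every proper scoring rule $S$. It dominates $X_B$ \emph{on} $\cP$ if it does so at every $p\in\cP$.
\end{defn}

\begin{thm}\label{thm:char}
$X_A$ dominates $X_B$ at $p$ if and only if their distributions under $p$ have a coupling in which
\begin{equation}\label{eq:ray}
X_A=(1-T)\,p+T\,X_B
\end{equation}
for a random variable $T$ with values in $[0,1]$.
\end{thm}

Sufficiency is the known order sensitivity of proper scoring rules along line segments \citep{Nau85,FZ19}. Necessity says that the error $X_A-p$ must be a shrunken copy of $X_B-p$ that points in exactly the same direction. The theorem also shows that little is lost by restricting attention to bounded scores. For example, \eqref{eq:ray} orders the Kullback--Leibler divergences from $p$, by convexity.

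\begin{exmp}\label{ex:plug}
Suppose that $p$, $X_A$ and $X_B$ are all normal distributions, and that $X_A\ne p$ almost surely. Three distinct normal densities are linearly independent, so \eqref{eq:ray} forces $X_A=X_B$. Hence the maximum likelihood forecast from $n+1$ observations does not dominate the one from $n\ge2$ observations. The monotonicity found by \citet{SY25} thus fails for some other proper scoring rule.
\end{exmp}

\begin{defn}[Monotone methods and rigid models]
A \emph{method} is a sequence $(X_n)_{n\ge0}$, where $X_n$ is a forecast based on $n$ observations. It is \emph{monotone} if $X_{n+1}$ dominates $X_n$ on $\cP$ for every $n$. It is \emph{consistent} if $X_n\to p$ weakly in probability under every $p\in\cP$. The model $\cP$ is \emph{rigid} if, whenever a forecast $X_A$ dominates a forecast $X_B$ on $\cP$, the two have the same distribution under every $p\in\cP$.
\end{defn}

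In a rigid model, every forecast of a monotone method is distributed like $X_0$, which uses no data. A rigid model with at least two members therefore has no consistent monotone method.

\section{Models with an Unbiased Density Estimator}\label{sec:pos}

Equation \eqref{eq:ray} asks the forecaster to mix an exact multiple of the unknown density into the previous forecast. This cannot be done for a given sample, but it only needs to hold in distribution. The following condition makes that possible.

\begin{defn}[Envelope condition]\label{def:env}
The model $\cP$ satisfies the \emph{envelope condition} if there are an integer $\ell\ge1$, a measurable function $V:\cY\times\cY^\ell\to\R$, an integrable function $G$ and a function $w:\cP\to(0,\infty)$ such that $|V(y,z)|\le G(y)$ for all $y,z$, and, for every $p\in\cP$,
\begin{equation}\label{eq:env}
\E_p\,V(y,Y_1,\dots,Y_\ell)=w(p)\,p(y)\qquad\text{for almost all }y.
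\end{equation}
\end{defn}

Unbiased estimation of densities is a classical topic \citep{Kolmogorov50,Rosenblatt56}. Here the estimator may take negative values. The factor $w(p)$ is what allows an integrable envelope when the parameter space is unbounded.

\begin{thm}\label{thm:main}
Suppose that $\cP$ satisfies the envelope condition, and let $\varepsilon>0$. Then there is a monotone method whose forecasts are densities and satisfy
\[
\E_p\|X_n-p\|_1\le C(p)\,n^{-1/2+\varepsilon}\qquad\text{for all }p\in\cP,\ n\ge1,
\]
with $C(p)<\infty$. If $G$ is bounded, the forecasts can be taken to be square integrable.
\end{thm}

The construction rests on the Laplace density $\rho(t)=e^{-|t|}/2$. For $|v|\le1$, the function $\rho-v\rho'$ is again a density. It moves mass in the direction of $v$, and it is linear in $v$. Replacing $v$ by a bounded unbiased estimate therefore leaves the resulting distribution unchanged. We start from a random density that contains many Laplace variables, and let each group of observations tilt one of them. On average over the sample, all movement is then exactly in the direction of $p$.

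Linear updates that help in every environment are familiar from absolutely expedient learning rules for finitely many actions \citep{LT73,BMS04}. Two further difficulties arise here. The noise must conceal movements in infinitely many directions while remaining an integrable function, and the forecast must stay non-negative for every sample. Appendix \ref{app:A} deals with both.

\begin{exmp}\label{ex:exp}
The following families satisfy the envelope condition with bounded $G$. We write $s_1=\sum_i z_i$ and $s_2=\sum_i z_i^2$.
\begin{itemize}
\item[(a)] For the Poisson family with mean $\theta$, take $\ell=2$ and $V=2^{-y}\ind_{(s_1=y)}$. Then $G(y)=2^{-y}$ and $w=e^{-\theta}$.
\item[(b)] For the exponential distributions with rate $\theta$, take $\ell=3$ and $V=s_1^{-2}\ind_{(1\le s_1-y\le2)}$. Then $G(y)=(1+y)^{-2}$ and $w=\theta(e^{-\theta}-e^{-2\theta})/2$.
\item[(c)] For the normal family with unknown mean and variance, write $p(y)\propto\exp(\theta_1y+\theta_2y^2)$. Take $\ell=5$, $Q=s_2-s_1^2/5$ and
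\[
V=Q^{-1}\,\ind_{(|s_1-y|\le1,\ 1\le s_2-y^2\le2)}.
\]
On the rectangle in the indicator we have $Q\ge3(1+y^2)/5$, which provides the envelope. The density of $(s_1,s_2)$ is proportional to $Q\exp(\theta_1s_1+\theta_2s_2)$ on $\{Q>0\}$. Integrating over the rectangle gives \eqref{eq:env}.
\end{itemize}
\end{exmp}

\begin{exmp}
Consider the linear model of \citet[Example 5.1]{KZ21}, $Y_i=Z_i'\beta+\epsilon_i$, with independent $\mathcal N(0,\sigma^2)$ errors that are independent of the regressors. Both $\beta$ and $\sigma^2$ are unknown. Let the regressors be i.i.d.\ with a nonsingular second moment matrix, and let $Z_0$ be the regressor of the predictand. Cut the training data into consecutive blocks. A block with design matrix $\mathbf Z$ and responses $\mathbf Y$ ends once $\mathbf Z$ has full column rank, more rows than columns, and $h=Z_0'(\mathbf Z'\mathbf Z)^{-1}Z_0\le1$. Let $\hat\beta$ be its least squares estimator, and let $c$ be a unit vector orthogonal to the columns of $\mathbf Z$. Given the regressors, the variables
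\[
Z_0'\hat\beta+\sqrt{1-h}\;c'\mathbf Y
\]
from successive blocks are independent draws from $\mathcal N(Z_0'\beta,\sigma^2)$. Their number depends only on the regressors and increases to infinity. Applying Theorem \ref{thm:main} to these draws gives a consistent forecast of the conditional density. Its expected score is non-increasing in $n$ for all $\beta$, all $\sigma^2$ and all proper scoring rules.
\end{exmp}

\section{Convex Models}\label{sec:convex}

Many nonparametric models are convex. For convex models we have a complete answer.

\begin{thm}\label{thm:convex}
Let $\cP$ be a convex set of densities. If its linear span has finite dimension, then $\cP$ satisfies the envelope condition. Otherwise $\cP$ is rigid. In particular, a consistent monotone method exists if and only if the span has finite dimension.
\end{thm}

Rigidity concerns all forecasts, including randomized ones and those without a density, such as ensembles. It also holds however much larger one sample is than the other. The proof combines the perturbation idea of \citet{BS56} with the polynomial structure of expectations on convex families \citep{BL69}. The latter allows perturbations that leave the model, so that smoothness assumptions do not help.

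\begin{exmp}
The densities on $[0,1]$ with Lipschitz constant at most one form a rigid model. So do the mixtures of $\mathcal N(\theta,1)$ over $\theta\in[0,1]$, although the normal family itself is covered by Theorem \ref{thm:main}.
\end{exmp}

\section{Location Models}\label{sec:loc}

Theorem \ref{thm:convex} might suggest that the dividing line runs between parametric and nonparametric models. However, rigidity can occur with a single parameter. Let $f$ be a Lebesgue density on $\R$ with characteristic function $\hat f(\omega)=\int e^{i\omega y}f(y)\diff y$. Its \emph{location model} consists of the densities $p_\theta=f(\cdot-\theta)$, $\theta\in\R$.

\begin{thm}\label{thm:loc}
\begin{itemize}
\item[(a)] Suppose that $f$ has a finite mean and that $\hat f$ has no zeros. Let $m(\omega)=\sup_{|\xi-\omega|\le1}\big(|\hat f(\xi)|+|\hat f'(\xi)|\big)$. If
\begin{equation}\label{eq:loc}
\int m(\omega)\,|\hat f(\omega/\ell)|^{-\ell}\diff\omega<\infty
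\end{equation}
for some $\ell$, the location model satisfies the envelope condition with bounded $G$.
\item[(b)] Suppose that, for some $j\ge1$, the first $j$ distributional derivatives of $f$ are finite signed measures and the $j$th has an atom. Then the location model is rigid.
\end{itemize}
\end{thm}

\begin{exmp}
Part (a) applies to the logistic density with $\ell=3$, since $\hat f(\omega)=\pi\omega/\sinh(\pi\omega)$. It applies to symmetric stable densities of index greater than one with $\ell=2$. Part (b) applies to the uniform density ($j=1$), the Laplace density ($j=2$), and any asymmetric two-piece normal density ($j=3$), as used in inflation fan charts.
\end{exmp}

Even analyticity of $f$ does not prevent rigidity.

\begin{thm}\label{thm:t}
Consider the location model of the Student $t$ density with $\nu>0$ degrees of freedom.
\begin{itemize}
\item[(a)] If $\nu>1$, it satisfies the envelope condition with bounded $G$.
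\item[(b)] If $\nu<1$, it is rigid.
\item[(c)] If $\nu=1$, the conclusion in the definition of rigidity holds for forecasts that are square integrable densities.
\end{itemize}
Hence a consistent monotone method with square integrable forecasts exists if and only if $\nu>1$.
\end{thm}

Both theorems turn on how well the rapidly oscillating function $e^{i\omega\theta}$ can be estimated without bias. A single observation recovers it with amplitude $|\hat f(\omega)|$, and the mean of $\ell$ observations does so with amplitude $|\hat f(\omega/\ell)|^\ell$. Condition \eqref{eq:loc} asks that the second amplitude be much larger than the first. Conversely, Lemma \ref{lem:freq} shows that nontrivial dominance requires an unbounded gain from combining observations.

\section{Discussion}\label{sec:disc}

\citet{KZ21} conclude that dominance among imperfect mean forecasts is less exceptional than had been thought. For distributional forecasts with estimation error, we find that this depends on the model. Under the envelope condition, the principle that more information yields a dominant forecast can be retained although the parameter is unknown. In a rigid model, two forecasts with different distributions can be ranked only by restricting the scoring rules or the data generating processes under consideration.

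Theorem \ref{thm:main} is an existence result. Its method is randomized, is updated only at the ends of batches, and involves large constants. Its guarantee holds on average over the sample and the randomization, and it requires correct specification. We have not obtained a necessary and sufficient condition for general non-convex models, and we do not claim that the envelope condition is necessary. The Cauchy location model without the restriction to square integrable forecasts is the simplest unresolved case. It also remains open whether the rate $n^{-1/2}$ is attainable in the normal family, and what happens for dependent data.

\appendix
\section*{Appendix}

\section{Building Blocks for Monotone Methods}\label{app:A}

Assume the envelope condition. After adding a bounded positive density to $G$ and rescaling $G$, $V$ and $w$, we may assume that $G$ is a strictly positive probability density. Let $H$ be the Hilbert space with norm $\|h\|^2=\int h^2/G\diff\lambda$, and let $H_+$ be its cone of non-negative elements. Then $\|h\|_1\le\|h\|$, and $\cP\subset H$ because $w(p)p\le G$. Fix an integer $r\ge2$. In this appendix, constants $C$ depend only on $r$.

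The first lemma applies the estimator repeatedly to its own output, which produces rapidly decaying coordinates. It then samples a single coordinate, in the manner of \citet{RG15}.

\begin{lem}\label{lem:coord}
There are $e_1,e_2,\dots\in H$ with $\|e_i\|\le Ci^{-3}$, a function $\gamma:\cP\to(0,\infty)$, and a randomized statistic $(I,v)\in\mathbb N\times\R$ of a fixed number of observations, such that $|v|\le I^{-r}$ and
\[
\E_p(v\,e_I)=\gamma(p)\,p\qquad\text{for all }p\in\cP.
\]
\end{lem}

\begin{proof}
For $a\ge1$, let $H_a$ be the analogue of $H$ on $\cY^a$, with weight $G^{\otimes a}$. Put $V_a(y,z)=\prod_{j=1}^aV(y_j,z_j)$, where each $z_j\in\cY^\ell$. Define $K_a:H_{a\ell}\to H_a$ by $K_ah=\int V_a(\cdot,z)h(z)\,\lambda^{\otimes a\ell}(\mathrm dz)$. Division by $G^{\otimes a}$ maps $H_a$ isometrically onto $L^2(G^{\otimes a})$. Under these isometries, $K_a$ becomes an integral operator between probability spaces whose kernel is bounded by one. Its Hilbert--Schmidt norm is thus at most one, so its singular values satisfy $\sigma_i(K_a)\le i^{-1/2}$. By \eqref{eq:env}, $K_ap^{\otimes a\ell}=w(p)^ap^{\otimes a}$.

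Let $q=2r+10$ and $K=K_1K_\ell K_{\ell^2}\cdots K_{\ell^{q-1}}$. The standard inequality $\sigma_{i+j-1}(AB)\le\sigma_i(A)\sigma_j(B)$ gives $\sigma_i(K)\le Ci^{-r-5}$. Let $U=V_{\ell^q}(\cdot,Z)$, where $Z$ consists of $\ell^{q+1}$ observations. Then $U$ has norm at most one, and $\E_p(KU)=\gamma(p)p$, where $\gamma(p)$ is a power of $w(p)$. The singular value decomposition gives
\[
KU=\sum_i\sigma_i(K)\,c_i(Z)\,\psi_i,\qquad |c_i|\le1,\quad\|\psi_i\|\le1 .
\]
Draw $I$ independently of $Z$ with $\prob(I=i)=a_i=6/(\pi i)^2$. The claim holds with $v=I^{-r}c_I(Z)$ and $e_i=i^r\sigma_i(K)\psi_i/a_i$.
\end{proof}

The second lemma is the core of the construction. In distribution, it moves a non-negative noise term of size about $\sqrt k$ by a distance of order $k$, exactly in the direction of $p$.

\begin{lem}\label{lem:block}
Let $k$ be sufficiently large, and put $R=k^{1/2+1/r}$. There are random elements $W^0$ and $W^1$ of $H_+$ with the following properties. The element $W^0$ uses no data, and $W^1$ is a randomized function of $k$ independent copies $(I_j,v_j)$ of $(I,v)$. For every $p\in\cP$:
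\begin{itemize}
\item[(a)] $\E_pF(W^1)\le\E F(W^0)$ for every bounded measurable $F$ on $H_+$ such that $F(h+cp)\le F(h)$ for all $h\in H_+$ and $c\ge0$;
\item[(b)] $\E\|W^0\|\le CR$ and $\E_p\|W^1-k\gamma(p)p\|\le CR$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: Tilted noise.} For $|v|\le1$, the density $\rho_v=\rho-v\rho'=(1+v\operatorname{sgn})\rho$ has mean $v$ and variance at most two. For $|s|\le1/2$,
\[
\int e^{st}\rho_v(t)\diff t=\frac{1+sv}{1-s^2}\le e^{sv+2s^2},\qquad \sup_te^{s(t-v)}\rho_v(t)\le2 .
\]
Put $v_{ji}=v_j\ind_{(I_j=i)}$. For $0\le j\le k$, define
\[
f_{ji}=\rho_{v_{1i}}*\dots*\rho_{v_{ji}}*\rho^{*(k-j)},\qquad m_{ji}=v_{1i}+\dots+v_{ji},\qquad m_j=(m_{ji})_{i\ge1}.
\]
Let $\mu_j$ be the product measure on $\R^{\mathbb N}$ with marginal densities $f_{ji}$, $i\ge1$. For $1\le j\le k$,
\begin{equation}\label{eq:step}
f_{ji}=f_{j-1,i}-v_{ji}f_{j-1,i}',\qquad |f'_{j-1,i}|\le f_{j-1,i}.
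\end{equation}
We tilt each convolution factor exponentially, and bound one factor by its supremum and the others by their integrals. This gives
\begin{equation}\label{eq:tail}
f_{ji}(t)\le2\exp\big(2ks^2-s|t-m_{ji}|\big),\qquad0<s\le1/2.
\end{equation}

\emph{Step 2: A bound on the tails that does not depend on the data.} Taking $s=1/(2k)$ in \eqref{eq:tail} and using $|m_{ji}|\le k$ gives $f_{ji}\le g$, where $g(t)=6e^{-|t|/(2k)}$ has mass $24k$. Let $d=\lceil k^{1/r}\rceil$. Put $g_i=g$ for $i\le d$, and $g_i=(1+i^{-r})^k\rho^{*k}$ for $i>d$. Then $f_{ji}\le g_i$ for all $i$, all $j$ and all samples. Each $g_i$ has mass at least one, and the product of the masses is at most
\[
(24k)^d\exp(kd^{1-r})\le(66k)^d.
\]
If $|t-m_{ji}|>iR$, then \eqref{eq:tail} with $s=R/(4k)$ gives $f_{ji}(t)\le2e^{-iR^2/(8k)}$. Taking the geometric mean with $g(t)$ yields
\[
f_{ji}(t)\le g_i^*(t):=\sqrt{2g(t)}\;e^{-iR^2/(16k)} .
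\]
Define the deterministic measure $\eta=\sum_i\big(g_i^*\otimes\bigotimes_{l\ne i}g_l\big)$, where $g_i^*$ acts on coordinate $i$. Comparing the product measures on cylinder sets shows that
\begin{equation}\label{eq:dom}
\ind_{(|x_i-m_{ji}|>iR\text{ for some }i)}\;\mu_j\le\eta
\end{equation}
for every $j$ and every sample. The total mass of $\eta$ satisfies
\[
|\eta|\le(66k)^d\cdot28k\sum_{i\ge1}\exp(-ik^{2/r}/16),
\]
which tends to zero faster than any power of $k$. Moreover, $\int|x_i|\diff\eta\le Ck|\eta|$ for all $i$. All these measures are therefore carried by the set of $x$ with $\sum_i|x_i|\,\|e_i\|<\infty$. We work on this set from now on.

\emph{Step 3: Enforcing non-negativity.} Put $\Phi(x)=\sum_ix_ie_i$ and $O=R\sum_ii\,|e_i|$, so that $\|O\|\le CR$. Let
\[
N(x)=\inf\{c\ge0:\Phi(x)+cO\in H_+\},\qquad\chi(x)=\min\{1,(3-N(x))_+\}.
\]
Then
\begin{equation}\label{eq:lip}
N(x)\le N(x')+\sup_i|x_i-x_i'|/(iR).
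\end{equation}
Hence $\chi$ is Lipschitz with constant one for the supremum norm. Let $\partial_i\chi$ be its partial derivative where it exists, and zero elsewhere. It vanishes unless $2<N<3$.

Let $\tau$ be the first $j$ with $N(m_j)>1$, or $k$ if there is none. For $0\le j\le\tau$, define
\[
\nu_j=\chi\mu_j+k\ind_{(N\le3)}\eta-\sum_{l=1}^jv_l\,(\partial_{I_l}\chi)\,\mu_{l-1}.
\]
For $l\le\tau$ we have $N(m_{l-1})\le1$. By \eqref{eq:lip}, $N(x)>2$ then implies $|x_i-m_{l-1,i}|>iR$ for some $i$. By \eqref{eq:dom}, each term of the sum is thus bounded in absolute value by $\ind_{(N\le3)}\eta$. It follows that $\nu_j$ is carried by $\{N\le3\}$ and that
\begin{equation}\label{eq:sand}
0\le\nu_j\le\mu_j+2k\eta .
\end{equation}
For $\sigma=\chi\mu_{j-1}$, write $\partial_i\sigma=\big(\partial_i\chi+\chi\,f'_{j-1,i}(x_i)/f_{j-1,i}(x_i)\big)\mu_{j-1}$. This signed measure has norm at most two. Integration over $x_i$ shows that it has total mass zero. By \eqref{eq:step},
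\begin{equation}\label{eq:flux}
\nu_j-\nu_{j-1}=-v_j\,\partial_{I_j}(\chi\mu_{j-1}).
\end{equation}
Hence $\nu_\tau$ has the same mass $\kappa$ as the deterministic measure $\nu_0$. For large $k$, we have $\kappa\ge\mu_0(N\le2)\ge1-|\eta|\ge1/2$. We define $W^0$ and $W^1$ as $3O+\Phi(x)$, where $x$ is drawn from $\nu_0/\kappa$ and $\nu_\tau/\kappa$, respectively. Both lie in $H_+$.

\emph{Step 4: Proof of (a).} Let $\bar v_i=\E_pv_{1i}$. Then $\sum_i|\bar v_i|\le1$ and $\Phi(\bar v)=\gamma(p)p$. Let $\sigma=\chi\mu_{j-1}$, and let $\sigma_h$ be its image under translation by $h$. We claim that
\begin{equation}\label{eq:der}
\epsilon^{-1}(\sigma-\sigma_{\epsilon\bar v})\to\sum_i\bar v_i\,\partial_i\sigma\qquad\text{in total variation as }\epsilon\downarrow0 .
\end{equation}
This is differentiability of $\sigma$ along $\bar v$ in the sense of \citet{Bogachev10}, and it can be checked directly. Suppose first that $\bar v$ has finitely many nonzero entries, and fix the other coordinates. Then \eqref{eq:der} is the $L^1$ convergence of difference quotients of a function with integrable gradient, followed by dominated convergence in the fixed coordinates. In general, the Lipschitz property of $\chi$ and subadditivity of total variation for product measures give $\|\sigma_h-\sigma\|_1\le2\sum_i|h_i|$. Truncating $\bar v$ after entry $L$ therefore changes each side of \eqref{eq:der} by at most $2\sum_{i>L}|\bar v_i|$, which proves the claim.

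Put $\tilde F(x)=F(3O+\Phi(x))$ on $\{N\le3\}$, and $\tilde F=0$ elsewhere. Translation by $\epsilon\bar v$ maps this set into itself and does not increase $\tilde F$ on it. By \eqref{eq:der},
\[
\sum_i\bar v_i\int\tilde F\diff(\partial_i\sigma)=\lim_{\epsilon\downarrow0}\frac1\epsilon\int\big(\tilde F(x)-\tilde F(x+\epsilon\bar v)\big)\,\sigma(\mathrm dx)\ge0 .
\]
The event $\{j\le\tau\}$ and the measure $\sigma$ depend only on the first $j-1$ pairs. Conditioning on these pairs in \eqref{eq:flux} and summing over $j$ gives $\E_p\int\tilde F\diff\nu_\tau\le\int\tilde F\diff\nu_0$, which is (a).

\emph{Step 5: Proof of (b).} Under $\mu_j$, coordinate $i$ has mean $m_{ji}$ and variance at most $2k$. By \eqref{eq:sand},
\[
\E\|W^0\|\le3\|O\|+C\sqrt k+Ck^2|\eta|\le CR.
\]
Since $N(j\bar v)=0$, inequality \eqref{eq:lip} and Hoeffding's inequality give
\[
\prob_p(\tau<k)\le\sum_{j\le k}\sum_i\prob_p\big(|m_{ji}-j\bar v_i|>iR\big)\le2k\sum_ie^{-i^2k^{2/r}/2}\le C/k .
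\]
Thus $\E_p|m_{\tau i}-k\bar v_i|\le\sqrt k+k\,\prob_p(\tau<k)\le C\sqrt k$. By \eqref{eq:sand}, the draw $x$ that defines $W^1$ satisfies $\E_p|x_i-k\bar v_i|\le C\sqrt k$ for all $i$. The second bound follows because $W^1-k\gamma(p)p=3O+\Phi(x-k\bar v)$.
\end{proof}

\section{Proofs of the Theorems}\label{app:B}

Throughout, $u_1,u_2,\dots$ are bounded continuous functions that separate the finite signed measures on $\cY$. When two forecasts are compared, we regard both as based on the same number $n\ge1$ of observations. Their distributions are continuous in $p$ with respect to total variation, since $\|p^{\otimes n}-q^{\otimes n}\|_1\le n\|p-q\|_1$.

\begin{proof}[Proof of Theorem \ref{thm:char}]
Let $x'=(1-t)p+tx$ with $0\le t<1$, and put $\Delta(q)=S(x',q)-S(x,q)$. Propriety gives $\Delta(x)\ge0\ge\Delta(x')=(1-t)\Delta(p)+t\Delta(x)$. Hence
\begin{equation}\label{eq:os}
S\big((1-t)p+tx,\,p\big)\le S(x,p),\qquad0\le t\le1,
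\end{equation}
which proves sufficiency.

For necessity, fix $k\ge2$ and let $\xi(x)=(\ip{u_i}{x-p})_{i\le k}$. This vector lies in a ball of some radius $L$ around the origin. Let $\phi$ be convex on this ball, with a bounded measurable subgradient $\phi'$. Then
\[
S(x,y)=-\phi(\xi(x))-\phi'(\xi(x))\cdot\big(\xi(\delta_y)-\xi(x)\big)
\]
is proper, and $S(x,p)=\phi'(\xi)\cdot\xi-\phi(\xi)$ at $\xi=\xi(x)$.

Write $\xi=s\omega$ with $s\ge0$ and $|\omega|=1$. Let $b\ge0$ be smooth on the unit sphere, and let $a$ be smooth, non-decreasing and zero near the origin. The function
\[
\psi(\xi)=b(\omega)\,s\int_0^sa(t)t^{-2}\diff t
\]
is smooth. Its second radial derivative is $b(\omega)a'(s)/s\ge0$, and $\nabla\psi\cdot\xi-\psi=b(\omega)a(s)$. Let $M$ bound the norm of its Hessian on the ball. For $\epsilon>0$, put $\phi=\psi+\epsilon|\xi|^2+\Lambda|\xi|$. At $\xi\ne0$, the second derivative of $\phi$ in the direction $\alpha\omega+e$, with $e\perp\omega$, is at least
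\[
2\epsilon\alpha^2-2M|\alpha||e|+(\Lambda/L-M)|e|^2 .
\]
This is non-negative for large $\Lambda$. Then $\phi$ is convex on segments that avoid the origin, and by continuity on the whole ball. The term $\Lambda|\xi|$ contributes nothing to $S(x,p)$, which equals $b(\omega)a(s)+\epsilon s^2$.

We apply dominance, let $\epsilon\downarrow0$, and approximate indicator functions. With $\xi(X_j)=s_j\omega_j$, we obtain
\begin{equation}\label{eq:cone}
\prob_p(s_A>s,\ \omega_A\in E)\le\prob_p(s_B>s,\ \omega_B\in E)
\end{equation}
for all $s\ge0$ and all Borel sets $E$. Assign a fixed direction $\omega_B$ on $\{s_B=0\}$. By \eqref{eq:cone} with $s=0$, we can assign a random direction $\omega_A$ on $\{s_A=0\}$ so that $\omega_A$ and $\omega_B$ have the same distribution. Given almost any direction, \eqref{eq:cone} then says that $s_A$ is stochastically smaller than $s_B$. We couple the radii by their conditional quantiles, and draw each forecast from its conditional distribution given $\xi$. This yields a coupling carried by the closed set
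\[
\Gamma_k=\{(x,x'):\xi(x)=t\,\xi(x')\text{ for some }t\in[0,1]\}.
\]
The sets $\Gamma_k$ decrease in $k$, and the couplings of two given distributions on the Polish space $\cM$ form a weakly compact set. Some coupling is therefore carried by $\bigcap_k\Gamma_k$. On this intersection, compactness of $[0,1]$ gives a single $t$ that works for all $k$, so that $x-p=t(x'-p)$. This $t$ is unique and measurable if $x'\ne p$, and we set $t=1$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $r>\max\{2,1/\varepsilon\}$. Let $k_j=2^jk_0$ with $k_0$ large enough for Lemma \ref{lem:block}, and put $s_j=j^{-2}k_j^{-1/2-1/r}$. Divide the data into consecutive batches, where batch $j\ge1$ supplies $k_j$ copies of $(I,v)$. Let $W_j^0$ and $W_j^1$ be the corresponding elements from Lemma \ref{lem:block}, all generated independently. If the first $n$ observations contain exactly $m$ complete batches, put
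\[
U_m=G+\sum_{j\le m}s_jW_j^1+\sum_{j>m}s_jW_j^0,\qquad X_n=U_m/\|U_m\|_1 .
\]
The series converges in $H$ almost surely, since $\sum_js_j\E\|W_j^0\|<\infty$. If $G$ is bounded, then $H\subset L^2(\lambda)$.

When batch $m$ is completed, the only change is that $W_m^0$ is replaced by $W_m^1$. Condition on the sum $U$ of the other terms, which is independent of both, and let
\[
F(h)=S\big((U+s_mh)/\|U+s_mh\|_1,\ p\big).
\]
By \eqref{eq:os}, $F(h+cp)\le F(h)$ for $c\ge0$. Lemma \ref{lem:block}(a) now shows that the method is monotone.

Let $c_m=\gamma(p)\sum_{j\le m}s_jk_j$. Lemma \ref{lem:block}(b) gives $\E_p\|U_m-c_mp\|_1\le C$. For $m\ge1$, it follows that
\[
\E_p\|X_n-p\|_1\le\frac{2\,\E_p\|U_m-c_mp\|_1}{c_m}\le\frac{C}{\gamma(p)}\,m^2\,k_m^{-1/2+1/r}.
\]
Since $k_m$ is of the same order as $n$, and $m=O(\log n)$, this gives the stated rate. The finitely many $n$ with $m=0$ are absorbed in the constant.
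\end{proof}

The next lemma reduces the rigidity statements to forecasts that have a density.

\begin{lem}\label{lem:red}
Let $\cP$ be a location model, or a convex model with at least two members. If the conclusion in the definition of rigidity holds for all forecasts that are densities, then $\cP$ is rigid.
\end{lem}

\begin{proof}
Fix a strictly positive density $g$. For $x\in\cM$, let $x^\circ$ be the normalized absolutely continuous part of $x$, or $g$ if that part is zero. This map is measurable \citep{DF64}. Suppose that $X_A$ dominates $X_B$ on $\cP$. In the coupling \eqref{eq:ray}, $X_A^\circ$ lies on the segment from $p$ to $X_B^\circ$, with positive weight on $p$ when $T<1$. Thus $X_A^\circ$ dominates $X_B^\circ$ on $\cP$, and the two have the same distribution. Comparing their expected distances from $p$ shows that $X_B^\circ=p$ almost surely on $\{T<1\}$.

The distributions of $X_B^\circ$ under the members of $\cP$ are all absolutely continuous with respect to its distribution when the sample is drawn from $g$. Hence $\prob_p(X_B^\circ=p)>0$ for at most countably many $p$. For all other $p$ we have $T=1$ almost surely. These $p$ are dense in $\cP$, and continuity in $p$ completes the proof.
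\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
If $p_1,\dots,p_d$ is a basis of the span, choose bounded functions $h_i$ with $\ip{h_i}{p_j}=\ind_{(i=j)}$. Then $V(y,z)=\sum_ih_i(z)p_i(y)$ satisfies Definition \ref{def:env} with $\ell=1$ and $w=1$.

Now let the span have infinite dimension, and let $X_A$ dominate $X_B$ on $\cP$. By Lemma \ref{lem:red}, we may assume that both are densities. For bounded $u$, put
\[
D_u(q)=\prob_q(\ip{u}{X_A}>0)-\prob_q(\ip{u}{X_B}>0).
\]
This is the integral against $q^{\otimes n}$ of a function bounded by one, and we use that integral to define $D_u(q)$ for all $q\in L^1$. The proper scoring rule $-u(y)\ind_{(\ip ux>0)}$ shows that $D_u(q)\ip uq\ge0$ on $\cP$. We say that $u$ \emph{splits} $\cP$ if $\ip u\cdot$ takes both a positive and a negative value on $\cP$.

\emph{Step 1: If $u$ splits $\cP$, then $D_u(q)=0$ for every $q$ in the affine hull of $\cP$ with $\ip uq=0$.} Choose a polytope in $\cP$ that is split by $u$ and whose affine hull contains $q$. The hyperplane $\ip u\cdot=0$ meets the relative interior of the polytope. On the intersection, $D_u$ vanishes by continuity from both sides. Since $D_u$ is a polynomial, it vanishes on the whole intersection of the hyperplane with the affine hull of the polytope.

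\emph{Step 2: If $u$ splits $\cP$, then $D_u=0$ on $\cP$.} Let $L_j$ be the span of the first $j$ members of a dense sequence in $L^1$. By Riesz's lemma, the unit sphere of $\operatorname{span}(\cP-\cP)$ contains infinitely many points at mutual distance at least $1/2$. Bounded subsets of $L_j$ are totally bounded, so one of these points, say $d_j$, has distance at least $1/8$ from $L_j$. The Hahn--Banach theorem gives a function $h_j$ with $|h_j|\le1$ that annihilates $L_j$ and satisfies $\ip{h_j}{d_j}\ge1/8$. In particular, $\ip{h_j}x\to0$ for every $x\in L^1$.

Fix $p\in\cP$ and $M>8\|u\|_\infty$. The function $\tilde u_j=u+Mh_j$ splits $\cP$ for large $j$. With $\epsilon_j=\ip{\tilde u_j}p/\ip{\tilde u_j}{d_j}$, Step 1 gives $D_{\tilde u_j}(p-\epsilon_jd_j)=0$. Therefore
\[
|D_{\tilde u_j}(p)|\le(1+|\epsilon_j|)^n-1,\qquad\limsup_j|\epsilon_j|\le\frac{\|u\|_\infty}{M/8-\|u\|_\infty}.
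\]
If neither $\ip u{X_A}$ nor $\ip u{X_B}$ has an atom at zero under $p$, then $D_{\tilde u_j}(p)\to D_u(p)$. Letting $M\to\infty$ gives $D_u(p)=0$. In general, we apply this to $u-c$ and let the constant $c$ decrease to zero while avoiding the atoms.

\emph{Step 3.} Fix $p\in\cP$, the coupling \eqref{eq:ray}, and linearly independent $q_1,q_2,q_3\in\cP$. Suppose that $X_A\ne X_B$ with positive probability. On this event, $X_A$, $X_B$ and one of the $q_i$ are linearly independent. Some rational linear combination $u$ of $u_1,u_2,\dots$ then satisfies
\[
\ip u{X_B}<0<\ip u{X_A},\qquad\ip u{q_i}<0 .
\]
By countability, one fixed pair $(u,i)$ does so with positive probability. By \eqref{eq:ray}, this $u$ has $\ip up>0$, so it splits $\cP$. Also by \eqref{eq:ray}, $\ip u{X_B}>0$ implies $\ip u{X_A}>0$. Thus $D_u(p)>0$, which contradicts Step 2.
\end{proof}

For location models, let $\varphi$ be the standard normal density, and put
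\[
\Psi_n(\omega)=\int_{\R^n}\Big|\int\varphi(\theta)e^{-i\omega\theta}\prod_{j=1}^nf(z_j-\theta)\diff\theta\Big|\diff z .
\]

\begin{lem}\label{lem:freq}
Let $X_A$ and $X_B$ be density forecasts based on $n$ observations. Suppose that $X_A$ dominates $X_B$ on the location model, and that their distributions differ at some $\theta_0$. Then there are $c,\delta>0$ such that, for all sufficiently large $\omega$,
\[
\Psi_n(\omega)\ge c\min\{1,|\hat f(\omega)|/b\}\quad\text{whenever $b>0$ and }\ \prob_{\theta_0}\big(|\hat X_B(\omega)|>b\big)\le\delta/4 .
\]
In particular, $\Psi_n(\omega)/|\hat f(\omega)|\to\infty$ as $\omega\to\infty$ through points with $\hat f(\omega)\ne0$.
\end{lem}

\begin{proof}
The function $\theta\mapsto\E_\theta\|X_B-p_\theta\|_1-\E_\theta\|X_A-p_\theta\|_1$ is continuous. In the coupling \eqref{eq:ray}, it equals $\E_\theta\big[(1-T)\|X_B-p_\theta\|_1\big]$. It is therefore positive at $\theta_0$, and at most $2\,\E_\theta(1-T)$. Hence there are $\delta\in(0,1)$ and a compact interval $J$ around $\theta_0$ such that $\prob_\theta(1-T\ge\delta)\ge\delta$ for $\theta\in J$. We shrink $J$ so that the probabilities of any event concerning $X_B$ under $\theta$ and $\theta_0$ differ by at most $\delta/4$.

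We may assume that $\hat f(\omega)\ne0$. For complex $z$, let $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=0$. For $j\in\{A,B\}$, put
\[
\zeta_j=\hat X_j(\omega)\,e^{-i\omega\theta}\,\overline{\operatorname{sgn}\hat f(\omega)},\qquad
\Delta(\theta)=\E_\theta\operatorname{Re}(\operatorname{sgn}\zeta_A-\operatorname{sgn}\zeta_B).
\]
Conditioning on the sample and using Fubini's theorem gives
\begin{equation}\label{eq:upper}
\int\varphi(\theta)\Delta(\theta)\diff\theta\le2\Psi_n(\omega).
\end{equation}

In the coupling, $\operatorname{sgn}\zeta_A=\operatorname{sgn}(\zeta_B+t)$ with $t=(1-T)|\hat f(\omega)|/T$, where the right side is read as one if $T=0$. The function $t\mapsto\operatorname{Re}\operatorname{sgn}(\zeta_B+t)$ is non-decreasing, so $\Delta\ge0$ everywhere. If $\zeta_B$ is not real, its derivative is $(\operatorname{Im}\zeta_B)^2/|\zeta_B+t|^3$. Integrating up to $\min\{|\zeta_B|,\delta|\hat f(\omega)|\}$ shows that, on $\{1-T\ge\delta,\ \zeta_B\neq0\}$,
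\begin{equation}\label{eq:gain}
\operatorname{Re}(\operatorname{sgn}\zeta_A-\operatorname{sgn}\zeta_B)\ge\tfrac18\sin^2(\arg\zeta_B)\,\min\{1,\delta|\hat f(\omega)|/|\zeta_B|\}.
\end{equation}
On $\{1-T\ge\delta,\ \zeta_B=0\}$, the left side equals one.

Let $E_\theta$ be the event that $|\zeta_B|>b$, or that $\zeta_B\ne0$ and $|\sin(\arg\zeta_B)|<\delta/8$. Suppose that $\omega\ge\pi/|J|$. For a fixed value of $X_B$, the second possibility then occurs for at most a fraction $\delta/4$ of the points $\theta\in J$. The average of $\prob_{\theta_0}(E_\theta)$ over $J$ is thus at most $\delta/2$, and that of $\prob_\theta(E_\theta)$ is at most $3\delta/4$. By \eqref{eq:gain}, for $\theta\in J$,
\[
\Delta(\theta)\ge\big(\delta-\prob_\theta(E_\theta)\big)_+\,\frac{\delta^3}{512}\,\min\{1,|\hat f(\omega)|/b\}.
\]
Since $\varphi$ is bounded below on $J$, the first claim follows from \eqref{eq:upper}. By the Riemann--Lebesgue lemma, $\hat f(\omega)\to0$, and any fixed $b>0$ is admissible for large $\omega$. This gives the second claim.
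\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loc}]
(a) Let $w$ be a strictly positive function whose Fourier transform $\hat w$ is smooth and supported in $[-1,1]$. For example, take $w=\varphi*|a|^2$, where $\hat a\ne0$ is smooth and supported in $[-1/2,1/2]$. Put
\[
q(y,\omega)=\frac1{2\pi}\int w(\theta)f(y-\theta)e^{-i\omega\theta}\diff\theta .
\]
The Fourier transform of $q(\cdot,\omega)$ is $\xi\mapsto\hat f(\xi)\hat w(\xi-\omega)/(2\pi)$. Fourier inversion gives $\sup_y|q(y,\omega)|\le Cm(\omega)$. The inequality $\|h\|_1\le C(\|\hat h\|_2+\|\hat h'\|_2)$, a consequence of the Cauchy--Schwarz inequality and Plancherel's theorem, gives $\|q(\cdot,\omega)\|_1\le Cm(\omega)$. By \eqref{eq:loc}, the function
\[
G(y)=\int|q(y,\omega)|\,|\hat f(\omega/\ell)|^{-\ell}\diff\omega
\]
is bounded and integrable. It is an envelope for
\[
V(y,z)=\operatorname{Re}\int q(y,\omega)\,\hat f(\omega/\ell)^{-\ell}\,e^{i\omega\bar z}\diff\omega,
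\]
where $\bar z$ is the mean of $z_1,\dots,z_\ell$. Under $p_\theta$, the expectation of $e^{i\omega\bar z}$ is $\hat f(\omega/\ell)^\ell e^{i\omega\theta}$. Condition \eqref{eq:loc} makes $\hat f$ integrable, so we may take $f$ to be continuous. Fourier inversion then shows that $V(y,\cdot)$ has expectation $w(\theta)f(y-\theta)$.

(b) If $f$ is smooth, $j$ integrations by parts in $\theta$ give $\Psi_n(\omega)\le C\omega^{-j}$. Here $C$ depends only on $n$, $j$ and the $L^1$ norms of the first $j$ derivatives of $f$. Mollification does not increase the norms of the derivatives, so the bound extends to the given $f$. On the other hand, $\omega^j|\hat f(\omega)|$ is the modulus of the Fourier transform of a real measure with an atom. By Wiener's lemma, the long-run average of its square is the sum of the squared atoms, so it does not tend to zero. Thus $\Psi_n/|\hat f|$ is bounded along a sequence $\omega\to\infty$, for every $n$. Lemmas \ref{lem:freq} and \ref{lem:red} yield rigidity.
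\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:t}]
After a change of scale, $f(y)\propto(1+y^2)^{-s}$ with $s=(\nu+1)/2$. For $\omega>0$, we have $\hat f(\omega)\propto\omega^{\nu/2}K_{\nu/2}(\omega)>0$ and $|\hat f'(\omega)|\propto\omega^{\nu/2}K_{\nu/2-1}(\omega)$, where $K$ now denotes the modified Bessel function. Both are of exact order $\omega^{s-1}e^{-\omega}$ as $\omega\to\infty$.

If $\nu>1$, the mean is finite and the integrand in \eqref{eq:loc} is $O(|\omega|^{-(\ell-1)(s-1)})$. This is integrable for large $\ell$, which proves (a).

Let $\nu\le1$ and $\omega\ge2$. The density $f$ is analytic in the strip $|\operatorname{Im}y|<1$. In the inner integral of $\Psi_n$, move the contour to $\operatorname{Im}\theta=-(1-1/\omega)$. This produces the factor $e^{1-\omega}$ and replaces $f$ by $f_\omega=f(\cdot+i(1-1/\omega))$. The shifted version of $\varphi$ and its derivative have bounded $L^1$ norms. Factorizing $1+y^2$ gives
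\[
|f_\omega(y)|\le C(|y|+1/\omega)^{-s}(|y|+1)^{-s},\qquad|f_\omega'(y)|\le C|f_\omega(y)|/(|y|+1/\omega).
\]
If $\nu<1$, then $\|f_\omega\|_1\le C$ and $\|f'_\omega\|_1\le C\omega^s$. One integration by parts yields $\Psi_n(\omega)\le C\omega^{s-1}e^{-\omega}$. Thus $\Psi_n/\hat f$ is bounded, and Lemmas \ref{lem:freq} and \ref{lem:red} prove (b).

If $\nu=1$, then $\hat f(\omega)=e^{-\omega}$ and $\|f_\omega\|_1\le C\log\omega$, so that $\Psi_n(\omega)\le Ce^{-\omega}(\log\omega)^n$. Suppose that two square integrable forecasts satisfy the assumptions of Lemma \ref{lem:freq}. Choose $M$ with $\prob_{\theta_0}(\|\hat X_B\|_2^2>M)\le\delta/8$. Markov's inequality gives
\[
\int_2^\infty\omega^{-1/2}\,\prob_{\theta_0}\big(|\hat X_B(\omega)|>\omega^{-1/4},\ \|\hat X_B\|_2^2\le M\big)\diff\omega\le M .
\]
Hence $b=\omega^{-1/4}$ is admissible in Lemma \ref{lem:freq} for arbitrarily large $\omega$. For these $\omega$ we obtain $\Psi_n(\omega)\ge c\,\omega^{1/4}e^{-\omega}$. This contradiction proves (c). The final statement follows from (a)--(c) and Theorem \ref{thm:main}.
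\end{proof}

\end{document}
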